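# Nearly Tight Error Bounds for Critical Points of Tractable Schatten Quasi-Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frobenius/nuclear hybrid and bi-nuclear models of Shang, Liu and Cheng turn Schatten-$p$ regularized matrix completion ($p=2/3$ and $1/2$) into problems over two factors with $d$ columns. They come with a recovery guarantee for all critical points. However, its proof needs an entrywise bound on the estimate that the models do not impose. In this paper we study how large the error can really be. Let each entry of an $n\times n$ matrix be observed independently with a common probability between $\log^4 n/n$ and $1/\log^3 n$. Let the regularization parameter satisfy $1/n\le\lambda\le n^{1-p}/\mathrm{polylog}\,n$, and put $\rho=(n^{1-p}/\lambda)^{1/p}$.

We first prove that, with high probability, both models have local minimizers with root mean square error at least $\rho/\mathrm{polylog}\,n$. This holds without noise, for every $d$ and every rank-one matrix whose entries have magnitude of order one. We then show that for $d=1$, bounded corruptions of a vanishing fraction of the sample can make all global minimizers this inaccurate. Finally, we prove that on bounded data no critical point has error above $\sqrt d\,\rho\,\mathrm{polylog}\,n$. For fixed $\lambda$ and $d$, the worst error is therefore $\sqrt n$ for the hybrid model and $n$ for the bi-nuclear model, up to logarithms. In particular, the published guarantee is false as stated, and we give a corrected one.

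## Introduction

Low-rank matrices are often estimated by penalizing two thin factors. The classical example is the bilinear form of the nuclear norm (Srebro, Rennie, and Jaakkola 2004). Shang, Liu, and Cheng (2016a) found analogous forms for the Schatten-$2/3$ and $1/2$ quasi-norms, called the Frobenius/nuclear hybrid (F/N) and bi-nuclear (BiN) quasi-norms. They solved the resulting problems by proximal alternating linearized minimization (PALM). Forms for other exponents followed (Shang, Liu, and Cheng 2016b; Xu, Lin, and Zha 2017; Giampouras et al. 2020). Since PALM is a local method, Theorem 5 of the first paper is stated for an arbitrary critical point. It bounds the error on the whole matrix by the noise level, a training error term, and a term that vanishes with $\gg nd\log n$ samples.

Many other guarantees control the size of the estimate explicitly. Negahban and Wainwright (2012) constrain its entries. Ge, Lee, and Ma (2016) and Chen and Li (2019) analyze all local minimizers after adding a penalty on large rows of the factors. Recent work studies factorized nuclear norm and Schatten models for general losses (McRae and Zhang 2026; Chen, Sun, and Zhang 2026), but the restricted isometry conditions usual in that setting fail for entry sampling.

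In the negative direction, Dai, Milenkovic, and Kerman (2011) described barriers that single columns create in the rank-one completion loss. Gillis and Glineur (2011) noted that its infimum need not be attained. Yalçın et al. (2022) constructed many spurious minimizers on structured sampling patterns. These works do not determine the error of regularized solutions under uniform sampling. This leaves the following question: *how inaccurate can a critical point of the F/N or BiN model be when the data are bounded and the sample is uniformly random?*

We answer this question up to logarithmic factors and a factor $\sqrt d$, in the ranges of $\lambda$ and the sampling probability given in the abstract. Our main construction stacks many sign barriers so that their effects multiply. It yields local minimizers with polynomially large error, even for the noiseless all-ones matrix, and PALM stays near them from an open set of starting points. Our upper bound shows that stationarity itself limits how concentrated a solution can be. Together, the two bounds identify a term missing from the published guarantee, which grows as $\lambda$ decreases.

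## Notations and Background

Let $Z\in\mathbb R^{n\times n}$ be the true matrix and $D=Z+E$ the data. Each position belongs to $\Omega$ independently with probability $q=k/n$, and $\mathcal P_\Omega$ sets all other entries to zero. For $0<p\le1$, write $\|X\|_{S_p}^p=\sum_i\sigma_i(X)^p$ and

$$F(X)=\lambda\|X\|_{S_p}^p+\tfrac12\|\mathcal P_\Omega(X-D)\|_F^2. \tag{1}$$

The two models minimize, over $U,V\in\mathbb R^{n\times d}$,

$$\Phi(U,V)=\lambda\varphi(U,V)+\tfrac12\|\mathcal P_\Omega(UV^\top-D)\|_F^2. \tag{2}$$

Here $\varphi=(2\|U\|_*+\|V\|_F^2)/3$ for F/N ($p=2/3$), and $\varphi=(\|U\|_*+\|V\|_*)/2$ for BiN ($p=1/2$). A pair is critical if $0\in\partial\Phi(U,V)$.

**Lemma 1** (Shang, Liu, and Cheng 2016a). *If $\operatorname{rank}X\le d$, then $\|X\|_{S_p}^p=\min_{UV^\top=X}\varphi(U,V)$ in both models.*

We write

$$\operatorname{err}(X)=\frac{\|X-Z\|_F}{n},\qquad \operatorname{res}(X)=\frac{\|\mathcal P_\Omega(X-D)\|_F}{\sqrt{|\Omega|}},\qquad \rho=\Big(\frac{n^{1-p}}\lambda\Big)^{1/p},$$

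and $R=\mathcal P_\Omega(D-X)$. Theorem 5 of Shang, Liu, and Cheng (2016a) asserts that, for Gaussian $E$ and with probability at least $1-2e^{-n}$, a critical point of the F/N model satisfies

$$\operatorname{err}(UV^\top)\le\frac{\|E\|_F}{n}+C_1\max_{i,j}|D_{ij}|\Big(\frac{nd\log n}{|\Omega|}\Big)^{1/4}+\frac{2\sqrt d\,\lambda}{3C_2\sqrt{|\Omega|}}. \tag{3}$$

Here $C_1$ is absolute and $C_2=\|RV\|_F/\|R\|_F$. At a critical point with $U\ne0$ we have $RV\in\frac{2\lambda}3\partial\|U\|_*$, and hence $\|RV\|_F\ge2\lambda/3$. The last term of (3) is then at most $\sqrt d\operatorname{res}(UV^\top)$.

The proof of (3) applies to $UV^\top$ a deviation inequality of Wang and Xu (2012) for matrices with bounded entries. Neither (2) nor PALM enforces such a bound.

## Lower Bounds on the Recovery Error

Throughout this section $0<p<1$ is fixed, $n$ is sufficiently large, and

$$\log^4n\le k\le \frac n{\log^3n},\qquad \lambda\ge\frac1n,\qquad \rho\ge\log^an, \tag{4}$$

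where $a=a(p)>16/p$ is a sufficiently large constant.

**Definition 1.** A *trap* is a nonempty compact set $\mathcal K$ of rank-one matrices such that $F$ is constant on $\mathcal K$ and strictly larger at all other points of some neighborhood of $\mathcal K$ in $\mathbb R^{n\times n}$.

Every element of a trap is a local minimizer of $F$ among matrices of all ranks.

### Local Minimizers

**Theorem 1.** *Fix $\kappa\in(0,1]$ and assume (4). With probability at least $1-1/n$, the following holds for every rank-one $Z$ with $\kappa\le|Z_{ij}|\le1$ and every $E$ with $|E_{ij}|\le\log^{-4}n$. There is a trap whose elements satisfy*

$$\operatorname{err}(X)\ge\frac{\rho}{\log^{16/p}n},\qquad \operatorname{res}(X)=O(1).$$

*If also $\rho\ge\sqrt k\log^an$, then the trap can be chosen with $\operatorname{res}(X)=O(\log^{-1/2}n)$.*

All proofs are in the Supplementary Materials. To see the mechanism, consider a column of the all-ones matrix that is observed in two rows, with row factors $x$ and $x'$. Then

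$$\min_y\ (xy-1)^2+(x'y-1)^2=1-\frac{2xx'}{x^2+x'^2}.$$

The column pulls factors of equal sign together, and pushes the magnitudes of factors of opposite sign apart. We give alternating signs to a sequence of small groups of rows. Each group stays together and pushes the next to a much larger magnitude. The penalty stops this growth only when $\lambda\|X\|_F^p$ reaches $n/\mathrm{polylog}\,n$.

### Global Minimizers

If a few observations are corrupted after $\Omega$ is drawn, then even exact optimization can fail.

**Theorem 2.** *Let $Z$ be the all-ones matrix and assume (4). With probability at least $1-1/n$, there is $D\in(0,1]^{n\times n}$, depending on $\Omega$ and differing from $Z$ in $O(|\Omega|/\log n)$ entries, with the following property. The global minimizers of $F$ over matrices of rank at most one form a trap, and each of them has $\operatorname{res}(X)=o(1)$ and $\operatorname{err}(X)\ge\rho/\log^{16/p}n$.*

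By Lemma 1, this applies to all global minimizers of (2) with $d=1$.

## Algorithm Analysis

### Behavior of PALM

One PALM iteration takes a proximal gradient step in $U$ with step size $1/\|V\|_2^2$, followed by the corresponding step in $V$.

**Theorem 3** (Trapping). *Let $\mathcal K$ be a trap for $p=2/3$ or $1/2$, and let $d\ge1$. Every $X\in\mathcal K$ equals $UV^\top$ for some local minimizer $(U,V)$ of (2). For each $\varepsilon>0$, there is a nonempty open set of starting points from which the products of all PALM iterates stay within distance $\varepsilon$ of $\mathcal K$.*

Theorems 1 and 3 disprove (3). Fix $\lambda$ and $d$, and let $\log^4n\le k\le n^{0.99}$. Let $Z$ be the all-ones matrix, and let $E$ be zero or Gaussian with standard deviation $\log^{-5}n$. With probability tending to one, the F/N model has a local minimizer at which the right side of (3) is $o(1)$, while the left side is at least a constant times $\sqrt n/\log^{24}n$.

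The open set in Theorem 3 may be small. We make no claim about random or spectral initialization.

### Recovery Guarantee

**Definition 2.** A matrix $X$ is *stationary* if

$$RX^\top=p\lambda(XX^\top)^{p/2}\quad\text{and}\quad R^\top X=p\lambda(X^\top X)^{p/2}.$$

**Property 1.** *Every local minimizer of $F$ is stationary. So is $UV^\top$ for every critical point of (2).*

**Theorem 4** (Corrected Guarantee). *Let $0<p\le1$, let $n$ be sufficiently large, and let $k\ge12\log n$. With probability at least $1-1/n$, the following holds for all $\lambda,\beta>0$, all $Z$ and $D$ with entries in $[-\beta,\beta]$, and all stationary $X$. If $\operatorname{rank}Z\le r$ and $\operatorname{rank}X\le d$, then*

$$\operatorname{err}(X)\le C_p\left[\frac{\|\mathcal P_\Omega E\|_F}{\sqrt{|\Omega|}}+\operatorname{res}(X)+\beta\sqrt{\frac{r\log^5n}{k}}+\beta\big(\zeta^{1/2}+\zeta^{1/p}\big)\right],$$

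*where $C_p$ depends only on $p$ and*

$$\zeta=\frac{d^{p/2}\beta^{2-p}n^{1-p}\log^5n}{\lambda}.$$

For fixed $d$ and $\beta$, the last term vanishes when $\lambda\gg n^{1-p}\log^5n$. In the range (4), it has the correct size up to logarithms.

**Corollary 1.** *Assume (4). With probability at least $1-2/n$, the following holds for every $d$. Whenever $Z$ and $D$ have entries in $[-1,1]$, every critical point of (2) has error at most $C\sqrt d\,\rho\log^{5/p}n$. When $D=Z$ is the all-ones matrix, some local minimizer of (2) has error at least $\rho/\log^{16/p}n$.*

For fixed $\lambda$, the quantity $\rho$ has order $\sqrt n$ for F/N and order $n$ for BiN. For $p=1$ and fixed $\lambda,d,r,\beta$, the bound of Theorem 4 is polylogarithmic. The polynomial growth is thus a cost of passing from the nuclear norm to a quasi-norm.

## Conclusions

For fixed width and in the range (4), we determined the worst error of a critical point of the F/N and BiN models on bounded data, up to logarithms. It equals $(n^{1-p}/\lambda)^{1/p}$, and more samples within that range do not reduce it. A guarantee for all critical points therefore needs an additional constraint on the solution or a regularization parameter of order $n^{1-p}$, up to logarithms. Our lower bounds use square matrices of rank one and are asymptotic. We do not know whether the factor $\sqrt d$ in Corollary 1, or the term $\zeta^{1/2}$ for small $\zeta$, is necessary.

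## References

Chen, J., and Li, X. 2019. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. *JMLR* 20.

Chen, Y.; Sun, D.; and Zhang, L. 2026. Preprint, arXiv:2606.29973.

Dai, W.; Milenkovic, O.; and Kerman, E. 2011. Subspace evolution and transfer (SET) for low-rank matrix completion. *IEEE Trans. Signal Process.* 59.

Foygel, R., and Srebro, N. 2011. Concentration-based guarantees for low-rank matrix reconstruction. In *COLT*.

Ge, R.; Lee, J. D.; and Ma, T. 2016. Matrix completion has no spurious local minimum. In *NIPS*.

Giampouras, P.; Vidal, R.; Rontogiannis, A.; and Haeffele, B. 2020. A novel variational form of the Schatten-$p$ quasi-norm. In *NeurIPS*.

Gillis, N., and Glineur, F. 2011. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.

Linial, N.; Mendelson, S.; Schechtman, G.; and Shraibman, A. 2007. Complexity measures of sign matrices. *Combinatorica* 27.

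McRae, A. D., and Zhang, R. Y. 2026. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Negahban, S., and Wainwright, M. J. 2012. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *JMLR* 13.

Schild, A.; Rao, S.; and Srivastava, N. 2018. Localization of electrical flows. In *SODA*.

Shang, F.; Liu, Y.; and Cheng, J. 2016a. Scalable algorithms for tractable Schatten quasi-norm minimization. In *AAAI*. arXiv:1606.01245.

Shang, F.; Liu, Y.; and Cheng, J. 2016b. Unified scalable equivalent formulations for Schatten quasi-norms. arXiv:1606.00668.

Srebro, N.; Rennie, J.; and Jaakkola, T. 2004. Maximum-margin matrix factorization. In *NIPS*.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, Y.-X., and Xu, H. 2012. Stability of matrix factorization for collaborative filtering. In *ICML*.

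Xu, C.; Lin, Z.; and Zha, H. 2017. A unified convex surrogate for the Schatten-$p$ norm. In *AAAI*.

Yalçın, B.; Zhang, H.; Lavaei, J.; and Sojoudi, S. 2022. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. In *AISTATS*.

# Supplementary Materials

## More Notations

Put $\ell=\log n$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $p$ and $\kappa$. We view $\Omega$ as a bipartite graph between rows and columns, and write $N(\cdot)$ for neighborhoods.

**Levels.** Assume (4), and put $s=\lfloor1/(q\ell^2)\rfloor$ and $\delta=qs$. Then $s\ge2$ and $\frac12\ell^{-2}\le\delta\le\ell^{-2}$. Given $2\le L=O(\ell)$, fix a partition of the rows into *levels* $I_0,\dots,I_L$, independently of $\Omega$. Their sizes $s_t$ satisfy $s_2=\dots=s_L=s$, and there are two choices for $s_1$:

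- In the *thin* partition, $s_1=s$.
- In the *thick* partition, $s_1$ is the largest integer with $(1-q)^{s_1}\ge\ell^2/k$.

In both cases $s\le s_1\le\ell/q$, so $s_0\ge n/2$. Put $\omega=(1-q)^{s_1}$. In the thick case, $\ell^2\le\omega k\le2\ell^2$.

The *height* of a column is the largest $t\ge1$ such that it has a neighbor in $I_t$, or $0$ if there is none. Let $J_t$ be the set of columns of height $t$, and let $\pi_t=\Pr(j\in J_t)$. Since $(1-q)^{sL}\ge1-L\delta\ge1/2$,

$$\omega/2\le\pi_0\le\omega,\qquad \pi_t\ge\delta/4\ \ (t\ge1),\qquad \pi_t\le\delta\ \ (t\ge2). \tag{5}$$

In particular, $k\pi_t\ge\ell^2/8$ for all $t$. In the thin case, $1-\pi_0\le L\delta=O(1/\ell)$.

Every edge lies in some $I_t\times J_u$ with $t\le u$. We call it a *level edge* if $t=u$, and a *cross edge* otherwise. For $j\in J_t$, put $P_j=N(j)\cap I_t$. Let $\mathcal L_t$ be the Laplacian of the graph on $I_t$ with weights

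$$c_{ii'}=\sum_{j\in J_t:\ i,i'\in P_j}\frac1{|P_j|}\qquad(i\ne i').$$

## Proof of Theorem 1

We begin with three lemmas.

**Lemma 2.** *Let $p<1$. In Definition 1, it suffices to use a neighborhood within the set of rank-one matrices.*

*Proof.* Let $Y$ be close to $\mathcal K$, let $Y_1$ be its best rank-one approximation, and put $Y_2=Y-Y_1$. Then $Y_1$ is close to $\mathcal K$ and $Y_2$ is small. If $K$ is a Lipschitz constant of the loss near $\mathcal K$, then

$$F(Y)\ge F(Y_1)+\lambda\|Y_2\|_F^p-K\|Y_2\|_F.$$

This exceeds $F(Y_1)$ for all sufficiently small $Y_2\ne0$. ∎

**Lemma 3.** *With probability at least $1-1/n$, the following hold.*

- **(G1)** *All degrees are at most $2k$. Every column has at least $k/4$ neighbors in $I_0$ and at most $10\ell$ neighbors outside $I_0$.*
- **(G2)** *We have $\pi_tn/2\le|J_t|\le2\pi_tn$. If $u>t$ or $u=t=0$, then each row of $I_t$ has between $k\pi_u/2$ and $2k\pi_u$ neighbors in $J_u$.*
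- **(G3)** *On the vectors orthogonal to the constants, the eigenvalues of $\mathcal L_t$ lie in $[h_t/2,2h_t]$, where $h_0\ge\pi_0k/2$ and $h_t\ge\delta k/8$ for $t\ge1$.*

*Proof.* All counts in (G1) and (G2) are binomial. For the neighbor counts in (G2), this uses that the event $j\in J_u$ does not depend on the rows of $I_t$. The number of neighbors of a column outside $I_0$ has mean at most $\ell+1$, so it exceeds $10\ell$ with probability at most $2^{-10\ell}$. All other means are at least $c\ell^2$. Chernoff's inequality and a union bound give (G1) and (G2).

For (G3) we use the matrix Chernoff inequality (Tropp 2012) in the following form. If independent positive semidefinite $m\times m$ matrices have norm at most one and their sum has mean $hI$, then the spectrum of the sum lies in $[h/2,2h]$ with probability at least $1-2me^{-h/8}$.

A column $j\in J_t$ contributes to $\mathcal L_t$ the orthogonal projection onto the mean-zero vectors supported on $P_j$. The other columns contribute zero, and all contributions are independent. By symmetry, $\mathbb E\mathcal L_t$ is a multiple $h_t$ of the projection orthogonal to the constants. Taking traces gives

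$$h_t=\frac{n\,(1-q)^{s_{t+1}+\dots+s_L}}{s_t-1}\ \mathbb E\big(\mathrm{Bin}(s_t,q)-1\big)_+.$$

For $t=0$, this is at least $n\pi_0(qs_0-1)/s_0\ge\pi_0k/2$. For $t\ge1$, the expectation equals $q\sum_{b=1}^{s_t-1}(1-(1-q)^b)$. The summands increase with $b$, and the first $s-1$ of them have average at least $\delta/4$. Hence $h_t\ge\delta k/8$. Every $h_t$ is at least $c\ell^2$, so (G3) follows. ∎

The next lemma uses a level-set argument familiar from electrical flows on expanders; see, e.g., Schild, Rao, and Srivastava (2018).

**Lemma 4.** *Assume (G3), and let $\psi\in\mathbb R^{I_t}$ and $\gamma>0$. Suppose that every set $S$ of the form $\{\psi\ge\xi\}$ or $\{\psi\le\xi\}$ satisfies*

$$\sum_{i\in S,\ i'\notin S}c_{ii'}|\psi_i-\psi_{i'}|\le\gamma h_t|S|.$$

*Then $\max\psi-\min\psi=O(\gamma\ell)$.*

*Proof.* Let $S=\{\psi\ge\xi\}$ with $0<|S|\le s_t/2$. By (G3), the edges leaving $S$ have total weight at least $h_t|S|/4$. Those along which $\psi$ drops by more than $8\gamma$ have weight at most $h_t|S|/8$. Weighted degrees are at most $2h_t$, so the remaining edges reach at least $|S|/16$ new vertices. Thus $|\{\psi\ge\xi-8\gamma\}|\ge\frac{17}{16}|S|$.

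Iterating from the maximum shows that more than half of the values are within $O(\gamma\ell)$ of it. The same holds for the minimum, and the two sets intersect. ∎

***Proof of Theorem 1.*** We minimize $F$ over a compact family of rank-one matrices and show that no constraint is active.

**Step 1: parameters.** Use the thin partition if $\rho\ge\sqrt k\,\ell^a$, and the thick one otherwise. Put

$$M=\frac\rho{\sqrt{\omega k}},\qquad L=\Big\lfloor\frac{\log M}{10\log\ell}\Big\rfloor.$$

By (4), $\ell^{a-2}\le M\le n^{2/p}$. Thus $L=O(\ell)$, and $L$ exceeds any given constant if $a$ is large enough. We work on the event of Lemma 3. Define

$$G=\delta^2n=sk\delta,\qquad \Lambda_t=s_{t-1}k\pi_t,\qquad B=\sqrt{s\pi_0n}\,\prod_{t=1}^L\frac{\Lambda_t}G.$$

By (5), the ratio $\Lambda_t/G$ lies in $[k,4\ell^4k]$ for $t=1$, in $[1/4,2\ell^3]$ for $t=2$, and in $[1/4,1]$ for $t\ge3$. Hence

$$4^{-L}\ell^{-1}\le \frac B{n\sqrt{\omega k}}\le8\ell^6.$$

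Define $g>0$ and $\theta$ by

$$\theta=G/g=\lambda(Bg^L)^p.$$

Then $g^{L+1/p}=\delta^{2/p}n\rho/B$. This lies between $M\ell^{-C_0}$ and $4^L\ell M$, where $C_0$ depends only on $p$. Since $\ell^{10L}\le M<\ell^{10L+10}$, a sufficiently large $a(p)$ gives $\ell^9\le g\le\ell^{11}$. Consequently,

$$\frac n{4\ell^{15}}\le\theta\le\frac G{\ell^9}. \tag{6}$$

**Step 2: the family.** Every rank-one matrix can be written as $X_{ij}=Z_{ij}x_iy_j$. Put $\eta=\ell^{-4}$, $w_{ij}=Z_{ij}^2\asymp1$, and $z_{ij}=D_{ij}/Z_{ij}=1+O(\eta)$. Then

$$F=\lambda\|X\|_F^p+\tfrac12\sum_{(i,j)\in\Omega}w_{ij}(x_iy_j-z_{ij})^2.$$

Let $\tau_t$ be the geometric mean of $|x_i|$ over $I_t$, and put $\theta_t=\Lambda_t\tau_{t-1}/\tau_t$. We impose three constraints:

- **(R1)** On each $I_t$, $(-1)^tx_i>0$ and $\max|x_i|\le2\min|x_i|$.
- **(R2)** $\theta/\ell\le\theta_t\le\ell\theta$ for $1\le t\le L$.
- **(R3)** $1/4\le(-1)^t\tau_ty_j\le4$ for $j\in J_t$.

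The constraints and $X$ are invariant under $(x,y)\mapsto(bx,y/b)$ for $b>0$. After normalizing $\tau_0=1$, the family is compact. It contains the *central point*, given by $\theta_t=\theta$, $x_i=(-1)^t\tau_t$ on $I_t$, and $y_j=(-1)^t/\tau_t$ on $J_t$.

The estimates in the rest of this step hold on the whole family. By (6), $\theta_t\le G\ell^{-8}$, so

$$\frac{\tau_{t-1}}{\tau_t}\le4\ell^{-8},\qquad \frac{\tau_0}{\tau_1}\le\frac{\ell^{-8}}k. \tag{7}$$

Also $s_tk\pi_t\ge G/4$ for $t\ge1$, which gives

$$\frac{s_{t-1}\tau_{t-1}}{s_t\tau_t}=\frac{\theta_t}{s_tk\pi_t}\le4\ell^{-8},\qquad \frac{\pi_{t+1}/\tau_{t+1}}{\pi_t/\tau_t}=\frac{\theta_{t+1}}{s_tk\pi_t}\le4\ell^{-8}, \tag{8}$$

the second for $t<L$.

By (G2), for $t<u$ the sum of $|x_iy_j|$ over the edges in $I_t\times J_u$ is of order

$$W(t,u)=s_t\tau_t\,k\pi_u/\tau_u.$$

We have $W(t-1,t)=\theta_t$, and (8) gives

$$\sum_{t'<t\le u}W(t',u)=(1+O(\ell^{-8}))\,\theta_t. \tag{9}$$

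By (7) and (8), $\|x\|^2\asymp s\tau_L^2$, with all but an $o(1)$ fraction coming from $I_L$. Similarly $\|y\|^2\asymp\pi_0n$, with all but an $o(1)$ fraction coming from $J_0$. Therefore

$$T:=p\lambda\|X\|_F^p\asymp\theta\prod_{t=1}^L(\theta/\theta_t)^p. \tag{10}$$

**Step 3: comparison with the central point.** From now on, $(x,y)$ is any minimizer of $F$ on the family.

By (9), the sum of $|x_iy_j|$ over all cross edges is $O(LG\ell^{-8})=O(\eta n)$ throughout the family. So the loss on cross edges is a fixed number plus $O(\eta n)$. There are at most $2k|J_0|+10\ell n=O(\pi_0nk)$ level edges, and each has loss $O(\eta^2)$ at the central point. Comparing the two values of $F$ gives

$$T=O(\theta+\eta n+\eta^2\pi_0nk)=O(\eta\pi_0nk). \tag{11}$$

There are at most $2nk(1-\pi_0)$ cross edges, and $|\Omega|\ge nk/4$. The same comparison therefore gives

$$\operatorname{res}(X)^2=O(1-\pi_0+\eta). \tag{12}$$

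**Step 4: (R3) is inactive.** Let $\alpha_i$ and $\alpha'_j$ be the fractions of $\|X\|_F^2$ in row $i$ and column $j$. Then

$$\frac{\partial F}{\partial y_j}=\Big(\mu_j+\sum_{i\in N(j)}w_{ij}x_i^2\Big)y_j-\sum_{i\in N(j)}w_{ij}z_{ij}x_i,$$

where $\mu_j=T\alpha'_j/y_j^2=O(T/\|y\|^2)=O(\eta k)$ by (11).

Let $j\in J_t$. If $t\ge1$, then (G1) and (7) give $\sum_{i\in N(j)\setminus P_j}|x_i|=O(\eta\tau_t)$ and $\mu_j=O(\eta\tau_t^2)$. If $t=0$, then $N(j)=P_j$ has at least $k/4$ elements. In both cases, the derivative is a positive multiple of $y_j-(1+O(\eta))\bar y_j$, where

$$\bar y_j=\frac{\sum_{i\in P_j}w_{ij}x_i}{\sum_{i\in P_j}w_{ij}x_i^2}.$$

By (R1), $(-1)^t\tau_t\bar y_j\in[1/2,2]$, which is well inside the interval in (R3). Optimality thus forces

$$y_j=(1+O(\eta))\,\bar y_j, \tag{13}$$

and (R3) holds strictly.

**Step 5: (R2) is inactive.** Put $f_{ij}=w_{ij}x_iy_j(x_iy_j-z_{ij})$. Fix $t\ge1$. Multiply $x$ by $e^\xi$ on all levels $\ge t$, and multiply $y$ by $e^{-\xi}$ on all heights $\ge t$. This preserves (R1) and (R3), multiplies $\theta_t$ by $e^{-\xi}$, and fixes every other $\theta_u$.

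The only observed entries that change have level below $t$ and height at least $t$. Let $Q_t$ be the sum of $f_{ij}$ over these edges. Since $I_L$ and $J_0$ carry almost all of $\|x\|^2$ and $\|y\|^2$,

$$\frac{dF}{d\xi}\Big|_{\xi=0}=(1-o(1))\,T-Q_t.$$

On all cross edges, $|f_{ij}|=O(|x_iy_j|)$. On $I_{t-1}\times J_t$ we have $x_iy_j<0$, so $f_{ij}$ is positive and of order $|x_iy_j|$. By (9), $Q_t\asymp\theta_t$. Optimality now gives

$$\theta_t>\theta/\ell\ \Longrightarrow\ T\ge c\,\theta_t,\qquad \theta_t<\ell\theta\ \Longrightarrow\ T\le C\theta_t. \tag{14}$$

If some $\theta_t\le\theta$, then (14) gives $T=O(\theta)$. Otherwise (10) gives the same bound. Likewise, if some $\theta_t\ge\theta$, then (14) gives $T\ge c\theta$, and otherwise (10) does. Hence

$$T\asymp\theta. \tag{15}$$

By (14) and (15), neither $\theta_t=\ell\theta$ nor $\theta_t=\theta/\ell$ is possible for large $n$.

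**Step 6: (R1) is inactive.** Fix a level $t$, and put $\psi_i=|x_i|/\tau_t\in[1/2,2]$ for $i\in I_t$. We have

$$\frac{\partial F}{\partial\log|x_i|}=T\alpha_i+\sum_{j\in N(i)}f_{ij}.$$

By (15), (G2) and (9), the term $T\alpha_i$ and the cross edges at $i$ contribute $O(\ell\theta/s_t)=O(\eta h_t)$.

On a level edge, (13) gives $f_{ij}=\bar f_{ij}+O(\eta)$, where

$$\bar f_{ij}=w_{ij}x_i\bar y_j(x_i\bar y_j-1)=\sum_{i'\in P_j}\frac{w_{ij}w_{i'j}|x_ix_{i'}|\,\tau_t|\bar y_j|}{\sum_{b\in P_j}w_{bj}x_b^2}\,(\psi_i-\psi_{i'}).$$

Each coefficient is symmetric in $i,i'$ and of order $1/|P_j|$. By Lemma 3, row $i$ has $O(h_t/\delta)$ level edges. Thus there are symmetric weights $\tilde c_{ii'}\asymp c_{ii'}$ with

$$\frac{\partial F}{\partial\log|x_i|}=\sum_{i'\ne i}\tilde c_{ii'}(\psi_i-\psi_{i'})+O(\eta h_t/\delta). \tag{16}$$

Let $S=\{\psi\ge\xi\}$ be a nonempty proper subset of $I_t$. Shrinking $x$ on $S$ by a common factor close to one preserves (R1). It also preserves (R2) and (R3), because they hold strictly. So the sum of (16) over $S$ is nonpositive. Pairs inside $S$ cancel, and the remaining differences are positive. This gives the inequality required in Lemma 4, with $\gamma=O(\eta/\delta)=O(\ell^{-2})$. Enlarging $x$ on $\{\psi\le\xi\}$ gives it for the other level sets.

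Lemma 4 yields $\max\psi-\min\psi=O(1/\ell)$, so (R1) holds strictly.

**Step 7: conclusion.** Let $\mathcal K$ be the compact set of matrices that minimize $F$ on the family. A rank-one matrix close to an element of $\mathcal K$ has nearby factors. By Steps 4–6, it belongs to the family. Lemma 2 shows that $\mathcal K$ is a trap.

By (15) and (6), each $X\in\mathcal K$ has $\|X\|_F\asymp(\theta/\lambda)^{1/p}\ge cn\rho\,\ell^{-15/p}$. Since $\|Z\|_F\le n$ and $a>16/p$, we get $\operatorname{err}(X)\ge\rho\,\ell^{-16/p}$. Both bounds on $\operatorname{res}(X)$ follow from (12). ∎

## Proof of Theorem 2

Use the thin partition with

$$L=\Big\lfloor\log_2\frac{n\rho\,\ell^{-12/p}}{\sqrt{sn}}\Big\rfloor.$$

By (4), $2\le L=O(\ell)$ and $4^Ls\ge n$. We work on the event of Lemma 3.

Define the rank-one matrix $X^*_{ij}=2^{t-u}$ for $i\in I_t$ and $j\in J_u$. Let $D=X^*$ on $\Omega$ and $D=1$ elsewhere. Then $D$ has entries in $(0,1]$ and differs from $Z$ only on the $O(|\Omega|/\ell)$ cross edges. Also $\|X^*\|_F=O(2^L\sqrt{sn})$, so $F(X^*)=O(n\ell^{-12})$.

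Since $F$ is coercive, its minimizers over rank at most one form a nonempty compact set. Each minimizer $X=xy^\top$ satisfies

$$\Delta:=\|\mathcal P_\Omega(X-D)\|_F^2=O(n\ell^{-12}). \tag{17}$$

We show that (17) alone implies $\|X\|_F\ge c\,2^L\sqrt{sn}$. By continuity, we may assume that $x$ and $y$ have no zero coordinates.

Let $m_t$ be a median of $\log|x_i|$ on $I_t$, and let $\chi$ denote clipping to $[-1,1]$. For $i\in I_t$ and $j\in J_t$, put

$$\psi_i=\chi(\log|x_i|-m_t),\qquad \psi'_j=\chi(-\log|y_j|-m_t).$$

On a level edge $D_{ij}=1$, so

$$|\psi_i-\psi'_j|\le\min\{2,\,|\log|X_{ij}||\}\le4|X_{ij}-D_{ij}|.$$

It follows that

$$\psi^\top\mathcal L_t\psi\le\sum_{j\in J_t}\sum_{i\in P_j}(\psi_i-\psi'_j)^2\le16\Delta.$$

Zero is a median of $\psi$ on $I_t$, and a median is within one standard deviation of the mean. Thus (G3) gives $\sum_{i\in I_t}\psi_i^2=O(\Delta/(\delta k))$.

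Call a row *bad* if $|\psi_i|>1/\ell$. Each level has $O(n/(k\ell^8))$ bad rows. Call a column *bad* if it has a bad neighbor or an observed error larger than $1/\ell$. By (G1) and (17), there are $O(n/\ell^7)$ bad columns in total.

By (G1) and (G2), for each $t\ge1$ at least $cn/\ell^5$ columns of $J_t$ have a neighbor in $I_{t-1}$. Choose such a column $j$ that is not bad, with neighbors $i\in I_{t-1}$ and $i'\in I_t$. Then

$$|x_{i'}/x_i|=|X_{i'j}/X_{ij}|=2+O(1/\ell).$$

So $m_t-m_{t-1}\ge\log2-O(1/\ell)$. Summing over $t$ gives $e^{m_L-m_0}\ge c\,2^L$.

At least $s/2$ rows have $|x_i|\ge e^{m_L}$. At least $n/8$ columns of $J_0$ are not bad, and these have $|y_j|\ge ce^{-m_0}$. Hence

$$\|X\|_F\ge c\,2^L\sqrt{sn}\ge cn\rho\,\ell^{-12/p}.$$

This gives the error bound, and (17) gives $\operatorname{res}(X)=o(1)$. The minimizers are nonzero, so they form a trap by Lemma 2. ∎

## Proof of Theorem 3

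Let $F_*$ be the value of $F$ on $\mathcal K$, and put

$$\mathcal M=\{(U,V):UV^\top\in\mathcal K,\ \Phi(U,V)=F_*\}.$$

This set is compact. By Lemma 1, it contains a factorization of every element of $\mathcal K$, and $\Phi(U,V)\ge F(UV^\top)$ everywhere. Hence, for small $\varepsilon_0$, we have $\Phi>F_*$ wherever $0<\operatorname{dist}(\cdot,\mathcal M)\le\varepsilon_0$. In particular, the points of $\mathcal M$ are local minimizers, and therefore critical.

Both factors are nonzero on $\mathcal M$. So the PALM map is continuous near $\mathcal M$ and fixes each of its points. It does not increase $\Phi$, because its step sizes are reciprocals of Lipschitz constants of the partial gradients.

Choose $0<\varepsilon_1<\varepsilon_0$ so that one iteration maps $\{\operatorname{dist}<\varepsilon_1\}$ into $\{\operatorname{dist}\le\varepsilon_0\}$. Let $F_1>F_*$ be the minimum of $\Phi$ on $\{\varepsilon_1\le\operatorname{dist}\le\varepsilon_0\}$. The open set $\{\operatorname{dist}<\varepsilon_1,\ \Phi<F_1\}$ contains $\mathcal M$ and is invariant under PALM. Taking $\varepsilon_0$ small enough proves the claim. ∎

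## Proof of Property 1

For any matrix $H$, the derivative of $F((I+\xi H)X)$ at $\xi=0$ is

$$\langle p\lambda(XX^\top)^{p/2}-RX^\top,\ H\rangle.$$

It vanishes at a local minimizer. Right multiplication gives the second identity.

For critical points, we use that every $W\in\partial\|U\|_*$ satisfies $U^\top W=(U^\top U)^{1/2}$ and $WU^\top=(UU^\top)^{1/2}$. In both models $RV\in p\lambda\,\partial\|U\|_*$, so $RX^\top=p\lambda(UU^\top)^{1/2}$.

For F/N we also have $R^\top U=p\lambda V$, so $R^\top X=p\lambda VV^\top$. Computing $U^\top RV$ in two ways gives $(U^\top U)^{1/2}=V^\top V$. Hence $XX^\top=(UU^\top)^{3/2}$ and $X^\top X=(VV^\top)^3$, and both identities follow.

For BiN we have $R^\top U\in p\lambda\,\partial\|V\|_*$, so $R^\top X=p\lambda(VV^\top)^{1/2}$. The same computation gives $U^\top U=V^\top V$. Hence $XX^\top=(UU^\top)^2$ and $X^\top X=(VV^\top)^2$, and both identities follow again. ∎

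## Proofs of Theorem 4 and Corollary 1

The max-norm $\|H\|_{\max}$ is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over all representations $H_{ij}=\langle u_i,v_j\rangle$. It is a norm, and John's theorem gives

$$\|H\|_{\max}\le\sqrt{\operatorname{rank}H}\,\max_{i,j}|H_{ij}|$$

(see Linial et al. 2007). The next lemma is a variant of the max-norm bounds of Foygel and Srebro (2011), made uniform over submatrices.

**Lemma 5.** *With probability at least $1-n^{-2}$, every matrix $H$ supported on any block $I\times J$ satisfies*

$$q\|H\|_F^2\le C\|\mathcal P_\Omega H\|_F^2+C\ell^3(|I|+|J|)\|H\|_{\max}^2.$$

*Proof.* Normalize $\|H\|_{\max}=1$ and put $\nu=|I|+|J|$. Let $\varepsilon$ range over the powers of two in $(1/(2n),1]$.

By the Johnson–Lindenstrauss lemma, any $2n$ vectors in the unit ball can be mapped to dimension $O(\ell/\varepsilon^2)$ so that all inner products change by at most $\varepsilon/20$. Round the images to an $(\varepsilon/20)$-net of the ball of radius two. This shows that $H$ is entrywise within $\varepsilon/4$ of a member $H'$ of a fixed family, depending on $I,J,\varepsilon$, of size at most $\exp(C\nu\ell^2/\varepsilon^2)$. The set $S=\{|H'|\ge3\varepsilon/4\}$ satisfies

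$$\{|H|\ge\varepsilon\}\subseteq S\subseteq\{|H|\ge\varepsilon/2\}.$$

For a fixed set $S$, Chernoff's inequality gives $\Pr(q|S|>2|S\cap\Omega|+8\xi)\le e^{-\xi}$. There are at most $(2n)^\nu$ blocks with a given $\nu$. A union bound shows that, with the stated probability and for all $I,J,H,\varepsilon$,

$$q\,|\{|H|\ge\varepsilon\}|\le2\,|\Omega\cap\{|H|\ge\varepsilon/2\}|+C\nu\ell^2/\varepsilon^2.$$

Multiply by $\varepsilon^2$ and sum over the $O(\ell)$ values of $\varepsilon$. The lemma follows from

$$H_{ij}^2\le n^{-2}+4\sum_\varepsilon\varepsilon^2\mathbf 1_{|H_{ij}|\ge\varepsilon},\qquad \sum_\varepsilon\varepsilon^2\mathbf 1_{|H_{ij}|\ge\varepsilon/2}\le\tfrac{16}3H_{ij}^2.\qquad∎$$

***Proof of Theorem 4.*** With probability at least $1-1/n$, Lemma 5 holds and all degrees are at most $2k$. Stationarity gives

$$p\lambda\big[(XX^\top)^{p/2}\big]_{ii}=\sum_{j\in N(i)}(D_{ij}-X_{ij})X_{ij}\le\frac{k\beta^2}2,$$

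and likewise for columns. Let $X=P\Sigma Q^\top$ be a thin singular value decomposition. Then all rows of $P\Sigma^{p/2}$ and $Q\Sigma^{p/2}$ have squared norm at most

$$\Gamma=\frac{k\beta^2}{2p\lambda}.$$

Put $A=\sum_i\sigma_i(X)^{2-p}$. Sort the rows of $P\Sigma^{1-p/2}$ by decreasing norm, and split them into consecutive groups of sizes $1,2,4,\dots$, with the last group possibly smaller. Their squared norms sum to $A$, so each row in a group $I$ has squared norm at most $A/|I|$. Group the columns in the same way, using $Q\Sigma^{1-p/2}$.

For a pair of groups $I,J$, the two factorizations

$$X=(P\Sigma^{1-p/2})(Q\Sigma^{p/2})^\top=(P\Sigma^{p/2})(Q\Sigma^{1-p/2})^\top$$

give

$$\|X_{I\times J}\|_{\max}^2\le\frac{\Gamma A}{\max(|I|,|J|)}.$$

Also $\|Z_{I\times J}\|_{\max}^2\le r\beta^2$. Applying Lemma 5 to $X-Z$ on each of the $O(\ell^2)$ blocks and summing, we obtain

$$q\|X-Z\|_F^2\le C\|\mathcal P_\Omega(X-Z)\|_F^2+C\ell^5(\Gamma A+r\beta^2n).$$

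Put $e=\operatorname{err}(X)/\beta$. Hölder's inequality gives

$$A\le d^{p/2}\|X\|_F^{2-p}\le d^{p/2}\big(n\beta(1+e)\big)^{2-p}.$$

Dividing by $nk\beta^2$ and using $|\Omega|\le2nk$, we get

$$e^2\le C\left[\frac{\|\mathcal P_\Omega(X-Z)\|_F^2}{\beta^2|\Omega|}+\frac{r\ell^5}k+\zeta+\zeta e^{2-p}\right].$$

Either $C\zeta e^{2-p}\le e^2/2$, in which case this term can be absorbed on the left, or $e\le(2C\zeta)^{1/p}$. The theorem follows from $\|\mathcal P_\Omega(X-Z)\|_F\le\|\mathcal P_\Omega E\|_F+\|R\|_F$. ∎

***Proof of Corollary 1.*** The lower bound follows from Theorems 1 and 3.

For the upper bound, $X=UV^\top$ is stationary by Property 1. Thus $\lang R,X\rangle\ge0$, which gives $\|R\|_F^2\le\langle R,D\rangle$ and hence $\operatorname{res}(X)\le1$. Apply Theorem 4 with $\beta=1$ and the zero matrix in place of $Z$. Since $\zeta=d^{p/2}\rho^p\ell^5\ge1$, we obtain

$$\|X\|_F/n\le C\zeta^{1/p}=C\sqrt d\,\rho\,\ell^{5/p}.$$

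Finally, $\operatorname{err}(X)\le\|X\|_F/n+1$. ∎
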